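\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fd}{\to_{\mathrm{fd}}}
\DeclareMathOperator{\sgn}{sgn}

\title{Almost Dominance: Inference by Dominated Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{SS}, which states that estimated Lorenz dominance coefficients are strongly consistent, have an explicit limit distribution, and admit asymptotically exact bootstrap confidence intervals. We first write the estimation errors of the Lorenz curve and of the coefficient exactly as integrals of Lipschitz functions. We then pass to the limit under the integral sign, treating the sample and the bootstrap sample together. The only central limit theorem needed is the one for bounded random vectors. No quantile process, weak convergence in a function space, or functional delta method is used. The proof covers every degree, both directions of dominance, and both sampling frameworks. It also applies to inverse stochastic dominance and stochastic dominance coefficients.
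\end{abstract}

\section{Introduction}

Let $F_1$ and $F_2$ be the cumulative distribution functions (CDFs) of income in two populations, with Lorenz curves $L_1$ and $L_2$. If the curves cross, neither population Lorenz dominates the other, but one can still ask what share of the area between the curves lies where $L_2$ exceeds $L_1$. This share is the \emph{Lorenz dominance coefficient} (LDC). It underlies the almost Lorenz dominance of \citet{Zheng}, a counterpart of the almost stochastic dominance of \citet{LL}.

\citet{SS} define upward and downward LDCs of every degree, building on \citet{Aaberge}. Their main theorem, stated in two parts as their Propositions 2.6 and 2.7, gives the asymptotic behavior of the plug-in estimator and the validity of a bootstrap confidence interval.\footnote{Numbers refer to the version dated October 2025.} Its proof has three layers. The first is the limit theory of the Lorenz process in $C([0,1])$ \citep{BDB,SB}, which draws on the theory of the quantile process in $L^1$ \citep{Kaji}. The second is the delta method and bootstrap theory of \citet{FS} for Hadamard directionally differentiable maps. The third is the convergence in measure of three estimated sets.

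Related work offers other routes through these layers. \citet{BCM} study the same kind of coefficient through weak convergence in $L^1$ and the directional delta method. \citet{GWZ} obtain the limit of the empirical Lorenz curve at a fixed point without the quantile process. \citet{BK} prove weak convergence and bootstrap consistency for the Lorenz process in $L^1$ under a finite second moment, using an exact remainder identity and a Hilbert space central limit theorem. The shortest existing route that we know of would use their result in place of the first layer. It would still involve a functional central limit theorem, its bootstrap version, and the other two layers.

We show that all three layers can be avoided. Once denominators are cleared, the error in a Lorenz curve is the integral of a Lipschitz function of the error in the CDF. In the same way, the error in an LDC is the integral of a Lipschitz function of the error in the curves. One dominated convergence lemma, proved in a paragraph, therefore carries the central limit theorem for indicator variables all the way to the LDC. The bootstrap statistic is an integral of the same kind, so the same lemma applies to it. The estimated sets enter only through a sign at each fixed point.

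The individual tools have precedents. Convergence of integrals under finite-dimensional convergence and a moment bound goes back to \citet{Grinblat} and \citet{CK}. We prove the version we need from the usual Monte Carlo variance bound and claim no novelty for it. The formula behind Lemma \ref{lem.identity} is classical and is also the starting point of \citet[Lemma 2.4]{BK}. \citet[Proposition 4.1]{BZ} use dominated convergence to differentiate the closely related average value at risk. Viewing the bootstrap as sampling from a convergent sequence of populations follows \citet{BF}. Our contribution is to combine these tools into a complete proof that needs only finite-dimensional limit theory.

Section \ref{sec.main} states three lemmas and the two parts of the theorem, and Section \ref{sec.conclusion} concludes. Appendices \ref{sec.ISD} and \ref{sec.SD} treat the other two types of almost dominance. All proofs are in Appendix \ref{sec.proofs}.

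\textbf{Notation:} We write $y^+=\max\{y,0\}$ and set $\sgn 0=0$ and $0/0=0$. The Euclidean, $L^1$, and supremum norms are $|\cdot|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$. The arrow $\leadsto$ denotes convergence in distribution of random vectors. For processes, $Y_n\fd Y$ means that $(Y_n(x_1),\ldots,Y_n(x_N))\leadsto(Y(x_1),\ldots,Y(x_N))$ for every finite set of points. All processes are jointly measurable.

\section{Almost Lorenz Dominance}\label{sec.main}

The setting and all statistics in this section are those of \citet{SS}, in shorter notation.

\begin{assumption}\label{ass.distribution}
Each $F_j$ vanishes at zero, has a continuous and strictly positive derivative on $(0,\infty)$, and has a finite moment of order $2+\epsilon$ for some $\epsilon>0$.
\end{assumption}

For any CDF $F$ on $[0,\infty)$ with mean $\mu_F\in(0,\infty)$, let
\[
Q_F(t)=\inf\{x\ge0:F(x)\ge t\},\qquad L_F(p)=\frac1{\mu_F}\int_0^pQ_F(t)\dd t,\quad p\in[0,1].
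\]
We write $\mu_j$, $Q_j$, $L_j$ when $F=F_j$. Fix a degree $m\ge1$ and a direction $w\in\{u,d\}$, upward or downward. Both are suppressed from now on. For $m=1$, let $\mathcal I$ be the identity map. For $m\ge2$, let $\mathcal I$ be $(m-1)$-fold integration from $0$ if $w=u$, and up to $1$ if $w=d$. That is,
\[
\mathcal I(f)(p)=\int_0^1K(p,t)f(t)\dd t,\qquad
K(p,t)=\frac{|p-t|^{m-2}}{(m-2)!}\times
\begin{cases}1(t<p),&w=u,\\ 1(t>p),&w=d.\end{cases}
\]
All that we use about $K$ is that $0\le K\le1$.

\begin{definition}\label{def.LDC}
Let $\psi=\mathcal I(L_2-L_1)$. The \emph{LDC of degree $m$ and direction $w$} is $c=\mathcal F(\psi)$, where $\mathcal F(f)=\|f^+\|_1/\|f\|_1$.
\end{definition}

In \citet{SS}, $\psi$ and $c$ are denoted by $\phi_m^w$ and $c_m^w(L_1,L_2)$.

\subsection{Sampling Frameworks}

For $j=1,2$, we observe the first $n_j$ terms of an iid sequence $X_1^j,X_2^j,\ldots$ with CDF $F_j$. The sample sizes depend on an index $n$. Put $T_n=n_1n_2/(n_1+n_2)$ and $\hat\lambda=n_1/(n_1+n_2)$.

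\begin{assumption}\label{ass.data}
One of the following holds.
\begin{enumerate}[label=(\roman*)]
\item \emph{Independent samples:} The two sequences are independent, $T_n\to\infty$, and $\hat\lambda\to\lambda\in[0,1]$.
\item \emph{Matched pairs:} The pairs $(X_i^1,X_i^2)$ are iid and $n_1=n_2=n$. In this case $\lambda=1/2$.
\end{enumerate}
\end{assumption}

In both cases $n_j\ge T_n\to\infty$. Let $H(x,x')=\mathbf C(F_1(x),F_2(x'))$ be the joint CDF of $(X_1^1,X_1^2)$, with copula $\mathbf C$.\footnote{For matched pairs, \citet{SS} also require the maximal correlation of $\mathbf C$ to be less than one. We do not need this.}

\subsection{Construction of Estimator}

Let $\hat F_j$ be the empirical CDF of sample $j$, with mean $\hat\mu_j$, quantile function $\hat Q_j$, and Lorenz curve $\hat L_j$. The plug-in estimators are
\[
\hat\psi=\mathcal I(\hat L_2-\hat L_1),\qquad \hat c=\mathcal F(\hat\psi).
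\]
The next lemma expresses the error in a Lorenz curve without reference to quantiles.

\begin{lemma}\label{lem.identity}
Let $F$ and $G$ be CDFs on $[0,\infty)$ with finite positive means, and let $p\in[0,1]$. The function $\kappa_{F,p}(y)=(p-y)^++L_F(p)y$ is $1$-Lipschitz on $\mathbb R$, and
\begin{equation}\label{eq.identity}
\mu_G\{L_G(p)-L_F(p)\}=\int_0^\infty\{\kappa_{F,p}(G(x))-\kappa_{F,p}(F(x))\}\dd x.
\end{equation}
Moreover,
\begin{equation}\label{eq.lipschitz}
|\mu_G-\mu_F|\le\|G-F\|_1\quad\text{and}\quad\|L_G-L_F\|_\infty\le\|G-F\|_1/\mu_F.
\end{equation}
\end{lemma}

\subsection{Asymptotic Analysis}

Our main tool is a dominated convergence theorem for convergence in distribution.

\begin{lemma}\label{lem.DCT}
Let $Y_n$ and $Y$ be $\mathbb R^k$-valued processes on an interval $S$, and let $g_n,g:S\times\mathbb R^k\to\mathbb R^{k'}$ be nonrandom measurable maps. Suppose that
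\begin{enumerate}[label=(\roman*)]
\item $Y_n\fd Y$, and $E|Y_n(x)|^2\le\eta(x)^2$ for all $n$ and $x$, where $\eta>0$ is integrable on $S$;
\item $g_n(x,0)=0$, the maps $g_n(x,\cdot)$ have a common Lipschitz constant $\ell$, and $g_n(x,\cdot)\to g(x,\cdot)$ pointwise for almost every $x$.
\end{enumerate}
Then $\int_Sg_n(x,Y_n(x))\dd x\leadsto\int_Sg(x,Y(x))\dd x$.
\end{lemma}

We next describe the limit. Let $(\mathcal B_1,\mathcal B_2)$ be jointly Gaussian Brownian bridges with $E[\mathcal B_1(t)\mathcal B_2(t')]=\mathbf C(t,t')-tt'$. Set $\mathbb G=\sqrt\lambda\,\mathcal L_2-\sqrt{1-\lambda}\,\mathcal L_1$, where
\begin{align}
\mathcal L_j(p)&=\int_0^1\{L_j(p)-1(t<p)\}L_j''(t)\mathcal B_j(t)\dd t\notag\\
&=\frac1{\mu_j}\int_0^\infty\{L_j(p)-1(F_j(x)<p)\}\mathcal B_j(F_j(x))\dd x.\label{eq.limit}
\end{align}
The first line is the definition used by \citet{SS}. The second follows from the substitution $x=Q_j(t)$, since $Q_j'=\mu_jL_j''$. The integrals converge absolutely almost surely (a.s.), because $E|\mathcal B_j(F_j(x))|\le\{1-F_j(x)\}^{1/2}=O(x^{-1-\epsilon/2})$.

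To handle the sample and the bootstrap sample together, we let the population vary with $n$.

\begin{definition}\label{def.regular}
A sequence of CDFs $H_n$ on $(0,\infty)^2$ with marginals $F_{1n}$ and $F_{2n}$ is \emph{regular} if $H_n\to H$ and $F_{jn}\to F_j$ pointwise, and for some $M<\infty$,
\begin{equation}\label{eq.tail}
1-F_{jn}(x)\le M(1+x)^{-2-\epsilon}\quad\text{for all $j$, all $n$, and all $x\ge0$}.
\end{equation}
\end{definition}

By Markov's inequality, \eqref{eq.tail} holds whenever the moments $\int(1+x)^{2+\epsilon}\dd F_{jn}(x)$ are bounded. Hence the constant sequence $H_n=H$ is regular. Let $\hat H_n$ be the empirical CDF of the pairs under matched pairs, and the product of $\hat F_1$ and $\hat F_2$ under independent samples. By the Glivenko--Cantelli theorem and the strong law of large numbers, $(\hat H_n)$ is regular a.s.

\begin{lemma}\label{lem.array}
Let Assumptions \ref{ass.distribution} and \ref{ass.data} hold, and let $(H_n)$ be a nonrandom regular sequence.
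\begin{enumerate}[label=(\roman*)]
\item For $j=1,2$, we have $\mu_{F_{jn}}\to\mu_j$ and $\|L_{F_{jn}}-L_j\|_\infty\to0$.
\item Draw samples of sizes $n_1$ and $n_2$ under the same sampling framework, with $H_n$ in place of $H$. Let $G_{1n}$ and $G_{2n}$ be their empirical CDFs, and put
\[
V_n=\sqrt{T_n}\,\{(L_{G_{2n}}-L_{F_{2n}})-(L_{G_{1n}}-L_{F_{1n}})\}.
\]
Then $\mathcal I(V_n)\fd\mathcal I(\mathbb G)$ and $\sup_{n,p}E[\mathcal I(V_n)(p)^2]<\infty$.
\end{enumerate}
\end{lemma}

For $\gamma\in[0,1]$ and $y\in\mathbb R$, define
\[
r_\gamma(1,y)=(1-\gamma)y,\qquad r_\gamma(-1,y)=\gamma y,\qquad r_\gamma(0,y)=y^+-\gamma|y|.
\]
Each of these is $1$-Lipschitz in $y$ and vanishes at $y=0$. With $s(p)=\sgn\psi(p)$, let
\begin{equation}\label{eq.derivative}
\mathcal F'_\psi(h)=\frac1{\|\psi\|_1}\int_0^1r_c(s(p),h(p))\dd p.
\end{equation}
This is the map that appears in \citet{SS}. They write it as
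\[
\frac{\|(-\psi)^+\|_1\left(\int_{\{s=1\}}h+\int_{\{s=0\}}h^+\right)-\|\psi^+\|_1\left(\int_{\{s=-1\}}(-h)+\int_{\{s=0\}}(-h)^+\right)}{\|\psi\|_1^2},
\]
which equals \eqref{eq.derivative} because $\|\psi^+\|_1=c\|\psi\|_1$ and $\|(-\psi)^+\|_1=(1-c)\|\psi\|_1$.

\begin{proposition}[Song and Sun's Proposition 2.6]\label{prop.limit}
Under Assumptions \ref{ass.distribution} and \ref{ass.data}, if $\psi$ is not identically zero, then $\hat c\to c$ a.s.\ and
\[
\sqrt{T_n}(\hat c-c)\leadsto W:=\mathcal F'_\psi(\mathcal I(\mathbb G)).
\]
\end{proposition}

\subsection{Bootstrap Confidence Interval}

The interval uses a studentized estimate of the sign $s$. Let $\hat\Gamma_{jj'}(p,p')$ be the sample covariance of the variables $e_i^j(p)$ and $e_i^{j'}(p')$, where
\begin{equation}\label{eq.scores}
e_i^j(p)=\{\hat L_j(p)X_i^j-\hat Q_j(p)\wedge X_i^j\}/\hat\mu_j.
\end{equation}
For independent samples, put $\hat\Gamma=(1-\hat\lambda)\hat\Gamma_{11}+\hat\lambda\hat\Gamma_{22}$. For matched pairs, put $\hat\Gamma=(\hat\Gamma_{11}-\hat\Gamma_{12}-\hat\Gamma_{21}+\hat\Gamma_{22})/2$. Let $\hat\sigma(p)^2=\hat\Gamma(p,p)$ if $m=1$, and $\hat\sigma(p)^2=\iint K(p,t)K(p,t')\hat\Gamma(t,t')\dd t\dd t'$ if $m\ge2$. Choose constants $\xi_0>0$ and $t_n\to\infty$ with $t_n/\sqrt{T_n}\to0$, and define
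\[
\hat s(p)=\sgn\hat\psi(p)\cdot1\left(\sqrt{T_n}\,|\hat\psi(p)|>t_n\{\xi_0\vee\hat\sigma(p)\}\right).
\]
The three level sets of $\hat s$ are the three estimated sets of \citet{SS}.

Now resample with replacement, separately from each sample under independent samples and from the pairs under matched pairs. Let $\hat\psi^*$ be the version of $\hat\psi$ computed from the bootstrap sample. The bootstrap statistic is the plug-in form of \eqref{eq.derivative},
\begin{equation}\label{eq.bootstrap}
\hat c^*=\frac1{\|\hat\psi\|_1}\int_0^1r_{\hat c}\left(\hat s(p),\sqrt{T_n}\{\hat\psi^*(p)-\hat\psi(p)\}\right)\dd p,
\end{equation}
taken to be zero if $\|\hat\psi\|_1=0$. For $\beta\in(0,1)$, let $q_\beta$ be the $\beta$ quantile of $W$, and let $\hat q_\beta=\inf\{q:\mathbb P(\hat c^*\le q\mid\text{data})\ge\beta\}$. For $\alpha\in(0,1/2)$, set
\[
\mathrm{CI}_{1-\alpha}=\left[\hat c-T_n^{-1/2}\hat q_{1-\alpha/2},\ \hat c-T_n^{-1/2}\hat q_{\alpha/2}\right].
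\]

\begin{proposition}[Song and Sun's Proposition 2.7]\label{prop.CI}
Under Assumptions \ref{ass.distribution} and \ref{ass.data}, if $c\in(0,1)$ and the CDF of $W$ is continuous and strictly increasing at $q_{\alpha/2}$ and $q_{1-\alpha/2}$, then
\[
\mathbb P(c\in\mathrm{CI}_{1-\alpha})\to1-\alpha.
\]
\end{proposition}

\begin{remark}
The derivative of $F_j$ is used only to match the two lines of \eqref{eq.limit}. If $\mathcal L_j$ is defined by the second line, it is enough for $F_j$ to be continuous and strictly increasing on $[0,\infty)$, with $F_j(0)=0$ and the same moment condition.
\end{remark}

\begin{remark}
We neither use nor prove weak convergence of the Lorenz process in a function space, which is an intermediate step for \citet{SS}. The exact conditions for that convergence, which require only a second moment, are given by \citet{BK}.
\end{remark}

\section{Conclusion}\label{sec.conclusion}

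A Lorenz dominance coefficient is obtained from two CDFs by applying piecewise linear functions, integrating, and taking ratios. Under a moment bound, each of these operations preserves convergence of finite-dimensional distributions. This is enough to derive both the limit distribution and the bootstrap validity theorem of \citet{SS} from the central limit theorem for indicator variables.

\appendix

\section{Almost Inverse Stochastic Dominance}\label{sec.ISD}

Let $\Lambda_F=\mu_FL_F$ be the generalized Lorenz curve. For $m\ge2$, the inverse stochastic dominance coefficient of degree $m+1$ is $c=\mathcal F(\psi)$ with $\psi=\mathcal I(\Lambda_{F_2}-\Lambda_{F_1})$. Define $\hat\psi$ and $\hat\psi^*$ by plugging in the empirical and bootstrap CDFs. Replace \eqref{eq.limit} and \eqref{eq.scores} by
\[
\mathcal L_j(p)=-\int_0^pQ_j'(t)\mathcal B_j(t)\dd t,\qquad e_i^j(p)=\hat Q_j(p)\wedge X_i^j.
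\]

\begin{proposition}\label{prop.ISD}
Propositions \ref{prop.limit} and \ref{prop.CI} hold with these definitions.
\end{proposition}

This recovers the statements about coefficients in Propositions A.5 and A.6 of \citet{SS}. The condition $\psi\ne0$ is implicit there, since $\mathcal F'_\psi$ has $\|\psi\|_1$ in its denominator.

\section{Almost Stochastic Dominance}\label{sec.SD}

Let $F_1$ and $F_2$ be arbitrary CDFs on a bounded interval $[a,b]$, which replaces $[0,1]$ as the domain of integration. Let $\mathcal I$ be $(m-1)$-fold integration from $a$. The stochastic dominance coefficient of degree $m\ge1$ is $c=\mathcal F(\psi)$ with $\psi=\mathcal I(F_1-F_2)$. Define $\hat\psi$ and $\hat\psi^*$ by plugging in, let $\mathbf C$ be any copula of $H$, and put
\[
\mathbb G=\sqrt{1-\lambda}\,\mathcal B_1\circ F_1-\sqrt\lambda\,\mathcal B_2\circ F_2,\qquad e_i^j(x)=1(X_i^j\le x).
\]

\begin{proposition}\label{prop.SD}
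If $\|\psi\|_1>0$, then Propositions \ref{prop.limit} and \ref{prop.CI} hold with these definitions and without Assumption \ref{ass.distribution}.
\end{proposition}

This recovers the statements about coefficients in Propositions B.2 and B.3 of \citet{SS}.

\section{Proofs}\label{sec.proofs}

Besides the strong law, the Glivenko--Cantelli theorem, and the portmanteau and Slutsky lemmas, we use two textbook facts about random vectors \citep[Proposition 2.27 and Theorem 18.11]{vdV}.
\begin{itemize}
\item \emph{Central limit theorem.} For each $n$, let $\zeta_{n1},\ldots,\zeta_{nk_n}$ be iid centered vectors, bounded by a constant that does not depend on $n$. If $k_n\to\infty$ and $Var(\zeta_{n1})\to\Sigma$, then $k_n^{-1/2}\sum_i\zeta_{ni}\leadsto N(0,\Sigma)$.
\item \emph{Continuous mapping.} If $\zeta_n\leadsto\zeta$, and $f_n(y_n)\to f(y)$ whenever $y_n\to y$, then $f_n(\zeta_n)\leadsto f(\zeta)$. The condition on $f_n$ holds if the $f_n$ have a common Lipschitz constant and converge pointwise to $f$.
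\end{itemize}

\subsection{Proofs for Section \ref{sec.main}}

\begin{proof}[Proof of Lemma \ref{lem.identity}]
The two slopes of $\kappa_{F,p}$ are $L_F(p)-1$ and $L_F(p)$, and both lie in $[-1,1]$. Integrating $Q_F(t)=\int_0^\infty1(F(x)<t)\dd x$ over $t\in(0,p)$ gives
\begin{equation}\label{eq.layer}
\mu_FL_F(p)=\int_0^\infty(p-F(x))^+\dd x.
\end{equation}
In particular $\mu_F-\mu_G=\int_0^\infty(G-F)\dd x$, which gives the first bound in \eqref{eq.lipschitz}. The right side of \eqref{eq.identity} is therefore $\mu_GL_G(p)-\mu_FL_F(p)+L_F(p)(\mu_F-\mu_G)$, which equals the left side. The second bound in \eqref{eq.lipschitz} follows from \eqref{eq.identity} with $F$ and $G$ interchanged.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.DCT}]
Put $U_n(x)=g_n(x,Y_n(x))$ and $U(x)=g(x,Y(x))$, and discard the null set of points excluded in (ii). By continuous mapping, $U_n\fd U$. Also $E|U_n(x)|^2\le\ell^2\eta(x)^2$, and $U$ inherits this bound by the portmanteau lemma. Thus $U_n$ and $U$ are a.s.\ integrable.

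Let $\tau_1,\ldots,\tau_N$ be iid with density $\pi=\eta/\|\eta\|_1$, independent of the processes, and put $A_N(f)=N^{-1}\sum_{i=1}^Nf(\tau_i)/\pi(\tau_i)$. Given $U_n$, the terms of $A_N(U_n)$ are iid with mean $\int_SU_n$. Hence
\[
E\left|A_N(U_n)-\int_SU_n\right|^2\le\frac1N\int_S\frac{E|U_n(x)|^2}{\pi(x)}\dd x\le\frac{\ell^2\|\eta\|_1^2}{N},
\]
and the same bound holds for $U$. Let $h$ be a bounded $1$-Lipschitz function on $\mathbb R^{k'}$. For fixed $N$, conditioning on $\tau_1,\ldots,\tau_N$ and using $U_n\fd U$ and bounded convergence gives $Eh(A_N(U_n))\to Eh(A_N(U))$. Therefore
\[
\limsup_{n\to\infty}\left|Eh\left(\int_SU_n\right)-Eh\left(\int_SU\right)\right|\le\frac{2\ell\|\eta\|_1}{\sqrt N}.
\]
Letting $N\to\infty$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.array}]
(i). By \eqref{eq.tail} and dominated convergence, $\|F_{jn}-F_j\|_1\to0$. Now apply \eqref{eq.lipschitz}.

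(ii). Put $Y_{jn}=\sqrt{n_j}(G_{jn}-F_{jn})$. Its values are normalized sums of centered indicators, whose covariances converge by regularity. The central limit theorem, applied to the pairs or to each of the independent samples, gives
\begin{equation}\label{eq.CLT}
(Y_{1n},Y_{2n})\fd(\mathcal B_1\circ F_1,\mathcal B_2\circ F_2).
\end{equation}
Moreover $E[Y_{jn}(x)^2]\le1-F_{jn}(x)\le\eta(x)^2$, where $\eta(x)=\sqrt M(1+x)^{-1-\epsilon/2}$ is integrable. Minkowski's inequality then gives $E\|Y_{jn}\|_1^2\le\|\eta\|_1^2$. By \eqref{eq.lipschitz} and $T_n\le n_j$,
\[
\|\mathcal I(V_n)\|_\infty\le\|V_n\|_\infty\le\sum_{j=1}^2\frac{\|Y_{jn}\|_1}{\mu_{F_{jn}}},\qquad
|\mu_{G_{jn}}-\mu_{F_{jn}}|\le\frac{\|Y_{jn}\|_1}{\sqrt{n_j}}.
\]
With (i), this shows that $V_n$ and $\mathcal I(V_n)$ have uniformly bounded second moments, and that $\mu_{G_{jn}}\to\mu_j$ in probability.

Fix $j$ and $p$, and write $\kappa_n=\kappa_{F_{jn},p}$. Identity \eqref{eq.identity} reads
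\[
\mu_{G_{jn}}\sqrt{n_j}\,\{L_{G_{jn}}(p)-L_{F_{jn}}(p)\}=\int_0^\infty g_n(x,Y_{jn}(x))\dd x,
\]
where
\[
g_n(x,y)=\sqrt{n_j}\,\left\{\kappa_n\left(F_{jn}(x)+y/\sqrt{n_j}\right)-\kappa_n(F_{jn}(x))\right\}.
\]
This function is $1$-Lipschitz in $y$ and vanishes at $y=0$. For all but at most one $x$ we have $F_j(x)\ne p$. Both arguments of $\kappa_n$ then eventually lie on the same side of $p$ as $F_j(x)$, so that
\[
g_n(x,y)\to\{L_j(p)-1(F_j(x)<p)\}y.
\]
Stack these functions over $j=1,2$ and finitely many $p$, and apply Lemma \ref{lem.DCT} to \eqref{eq.CLT}. By Slutsky's lemma and \eqref{eq.limit}, $\sqrt{n_j}(L_{G_{jn}}-L_{F_{jn}})\fd\mathcal L_j$ jointly in $j$. Since $T_n/n_2\to\lambda$ and $T_n/n_1\to1-\lambda$, we get $V_n\fd\mathbb G$, which is the claim for $m=1$. For $m\ge2$ and points $p_1,\ldots,p_k$, apply Lemma \ref{lem.DCT} to $V_n$ with $g_n(t,y)=g(t,y)=(K(p_i,t)y)_{i\le k}$.
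\end{proof}

Put $Z_n=\sqrt{T_n}(\hat\psi-\psi)$ and $Z_n^*=\sqrt{T_n}(\hat\psi^*-\hat\psi)$. The proofs of the two propositions use only $\|\psi\|_1>0$ and the following facts.
\begin{enumerate}[label=(\alph*)]
\item $\|\hat\psi-\psi\|_\infty\to0$ a.s.
\item $Z_n\fd\mathcal I(\mathbb G)$ and $\sup_{n,p}E[Z_n(p)^2]<\infty$. For almost every data sequence, the same holds for $Z_n^*$ under the bootstrap law.
\item $\limsup_n\|\hat\sigma\|_\infty<\infty$ a.s.
\end{enumerate}
Fact (a) follows from Lemma \ref{lem.array}(i) with $H_n=\hat H_n$. Fact (b) is Lemma \ref{lem.array}(ii) with $H_n=H$ and with $H_n=\hat H_n$. For (c), note that $|e_i^j(p)|\le X_i^j/\hat\mu_j$. By the Cauchy--Schwarz inequality, $\|\hat\sigma\|_\infty^2$ is at most a constant times $\max_jn_j^{-1}\sum_i(X_i^j/\hat\mu_j)^2$, which has a finite limit a.s.

\begin{proof}[Proof of Proposition \ref{prop.limit}]
Since $\psi$ is continuous and not identically zero, $\|\psi\|_1>0$. By (a), $\|\hat\psi\|_1\to\|\psi\|_1$ and $\hat c\to c$ a.s.

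Let $\rho(y)=y^+-c|y|$. The definition of $\mathcal F$ gives $\int_0^1\rho(\psi)=0$ and $\int_0^1\rho(\hat\psi)=\|\hat\psi\|_1(\hat c-c)$. As $\rho$ is positively homogeneous,
\[
\|\hat\psi\|_1\sqrt{T_n}(\hat c-c)=\int_0^1g_n(p,Z_n(p))\dd p,\qquad
g_n(p,y)=\rho\left(\sqrt{T_n}\psi(p)+y\right)-\rho\left(\sqrt{T_n}\psi(p)\right).
\]
The function $\rho$ has slope $1-c$ on $(0,\infty)$ and slope $c$ on $(-\infty,0)$. Hence $g_n$ is $1$-Lipschitz in $y$, vanishes at $y=0$, and for each $(p,y)$ equals $r_c(s(p),y)$ for all large $n$. The result follows from (b), Lemma \ref{lem.DCT}, and Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.CI}]
Since $c>0$, we have $\|\psi\|_1>0$. Let $\beta\in\{\alpha/2,1-\alpha/2\}$. We first show that $\hat q_\beta\to q_\beta$ in probability. It suffices to find, within any subsequence, a further subsequence along which the convergence is almost sure.

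By (b), $E\int_0^1\{Z_n(p)/t_n\}^2\dd p\to0$. We can therefore choose the further subsequence so that, a.s., $Z_n(p)/t_n\to0$ for almost every $p$. Work along it, and fix a data sequence for which this and the almost sure statements in (a)--(c) hold. Then for almost every $p$, we have $\hat s(p)=s(p)$ for all large $n$:
\begin{itemize}
\item If $\psi(p)=0$, then $\sqrt{T_n}|\hat\psi(p)|=|Z_n(p)|\le t_n\xi_0$ eventually.
\item If $\psi(p)\ne0$, then $\hat\psi(p)\to\psi(p)$, while $t_n\{\xi_0\vee\hat\sigma(p)\}/\sqrt{T_n}\to0$.
\end{itemize}
With the data fixed, the maps $g_n(p,y)=r_{\hat c}(\hat s(p),y)$ are nonrandom. Since $\hat c\to c$, they satisfy condition (ii) of Lemma \ref{lem.DCT} with $g(p,y)=r_c(s(p),y)$. Applying that lemma to $Z_n^*$, and using \eqref{eq.bootstrap} and $\|\hat\psi\|_1\to\|\psi\|_1$, we obtain $\hat c^*\leadsto W$ under the bootstrap law.

Let $\Psi$ be the CDF of $W$. By hypothesis, $\Psi(q_\beta-\delta)<\beta=\Psi(q_\beta)<\Psi(q_\beta+\delta)$ for every $\delta>0$. If $\Psi$ is continuous at $q_\beta\pm\delta$, then eventually the bootstrap CDF is also below $\beta$ at $q_\beta-\delta$ and above $\beta$ at $q_\beta+\delta$, so that $|\hat q_\beta-q_\beta|\le\delta$. Such $\delta$ can be taken arbitrarily small. This proves that $\hat q_\beta\to q_\beta$ in probability along the full sequence.

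Finally, put $W_n=\sqrt{T_n}(\hat c-c)$. By Proposition \ref{prop.limit} and Slutsky's lemma, $W_n-\hat q_\beta\leadsto W-q_\beta$, and this limit has no atom at zero. Hence
\[
\mathbb P(c\in\mathrm{CI}_{1-\alpha})=\mathbb P(W_n\le\hat q_{1-\alpha/2})-\mathbb P(W_n<\hat q_{\alpha/2})\to(1-\alpha/2)-\alpha/2=1-\alpha.\qedhere
\]
\end{proof}

\subsection{Proofs for Appendices \ref{sec.ISD} and \ref{sec.SD}}

In each case it is enough to check (a)--(c).

\begin{proof}[Proof of Proposition \ref{prop.ISD}]
By \eqref{eq.layer}, $\Lambda_G(p)-\Lambda_F(p)=\int_0^\infty\{\kappa(G(x))-\kappa(F(x))\}\dd x$ with $\kappa(y)=(p-y)^+$. In particular $\|\Lambda_G-\Lambda_F\|_\infty\le\|G-F\|_1$. The proof of Lemma \ref{lem.array} now applies to $\Lambda$, with $\kappa_n=\kappa$ and without the factors involving means. The limit for sample $j$ is
\[
-\int_0^\infty1(F_j(x)<p)\mathcal B_j(F_j(x))\dd x=-\int_0^pQ_j'(t)\mathcal B_j(t)\dd t.
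\]
This gives (a) and (b). Fact (c) follows from $0\le e_i^j(p)\le X_i^j$ and the strong law.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.SD}]
Here $\mathcal I$ is the identity or has a bounded kernel on $[a,b]^2$. Thus (a) follows from the Glivenko--Cantelli theorem, and (c) from $0\le e_i^j\le1$. The convergence \eqref{eq.CLT} needs only pointwise convergence of $H_n$ and its marginals. It therefore holds for $H_n=H$ and, a.s., for $H_n=\hat H_n$. Together with $E[Y_{jn}(x)^2]\le1$, it gives (b) for $m=1$. For $m\ge2$, apply Lemma \ref{lem.DCT} with the kernel of $\mathcal I$, as in the last step of the proof of Lemma \ref{lem.array}.
\end{proof}

\end{document}
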